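\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem,titlesec}
\usepackage[numbers,super,sort&compress]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\titleformat{\section}{\sffamily\bfseries\large}{Supplementary Note \thesection}{0.7em}{}
\titleformat{\subsection}{\sffamily\bfseries\normalsize}{\thesubsection}{0.6em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\begin{center}
{\sffamily\bfseries\LARGE A short proof of the price\\[3pt] of certifying a mechanism\par}
\vspace{10pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
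\end{center}
\vspace{6pt}

\noindent\textbf{To certify a claim about a mechanism, an experiment must rule out every mechanism under which the claim is false. He et al.\cite{he} showed that, with finitely many actions and outcomes, this is possible if and only if an information distance $D^\ast$ is positive. The least expected number of trials at error level $\alpha$ is then asymptotic to $\log(1/\alpha)/D^\ast$, even when the design has to be learned. The closest existing proofs either follow the set of optimal designs by compactness arguments\cite{he,dk} or use Lipschitz bounds that keep probabilities away from zero\cite{dkm,pbc}. Here we prove the full theorem with neither. The logarithm of the generalized likelihood ratio is a difference of two increasing, homogeneous functions of the outcome counts. A small relative error in the counts therefore has a small effect, whatever the falsifying set, and one concentration bound controls both the evidence and the design. The argument also bounds the excess cost, by a multiple of $\log^{1/2}(1/\alpha)$ for fixed designs and of $\log^{3/4}(1/\alpha)$ for the learned one. The second exponent is sharp for that design.}

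\vspace{8pt}
\noindent The theorem of He et al.\ has an easy half and a harder half. That no certificate can beat the price follows from a change of measure. The work lies in showing that a particular certificate attains it. Evidence has to accumulate at the right rate against all falsifying mechanisms at once, and these form an arbitrary set. It need not be convex or closed, and its members may give some outcomes arbitrarily small probability.

The original proof handles this topologically. It shows that the information distance is continuous, applies Berge's maximum theorem to the set of optimal allocations, and uses the convexity of that set to keep the empirical allocation close to it. Separate concentration estimates control the actions, the number of observations of each unknown and the observed frequencies. These are combined into a good event, whose last failure time is shown to be integrable.

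We replace this construction by a three-line lemma and one inequality that holds at every time. The certificate, the designs and the hypotheses stay those of ref.~\citenum{he}. The Results explain the argument, and Supplementary Notes~\ref{sec:setting} and~\ref{sec:proof} below give the definitions and the complete proof.

\section*{Results}

\subsection*{One theorem in five parts}
Let action $a$ return an outcome with law $P^a_p$ under mechanism $p$, and let $\cH$ be the set of falsifying mechanisms. For an allocation $w$ of trials to actions, put
\[
D_w(p)=\inf_{q\in\cH}\sum_aw_a\,\KL(P^a_p\|P^a_q),\qquad D^\ast(p)=\max_wD_w(p),\qquad b=\log(1/\alpha).
\]
Three parts of Theorem~\ref{thm:main} limit every certificate. When $D^\ast=0$ it succeeds with probability at most $\alpha$. Sure success costs at least $b/D^\ast$ trials on average. Success within $B$ trials has probability at most $(BD^\ast+\log2)/b$. All three are read off one classical inequality.

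The other two parts concern the \emph{direct certificate}, which divides a mixture likelihood by the largest likelihood in $\cH$ and stops when this ratio $E_t$ reaches $1/\alpha$. Its expected cost is asymptotic to $b/D_w$ under a fixed allocation $w$. It is asymptotic to $b/D^\ast$ under the \emph{tracking design}, which plays the best allocation for the current estimate of $p$, with a little exploration.

\subsection*{Ratios: why the falsifying set can be arbitrary}
For a vector $\nu$ of outcome counts, the smallest negative log-likelihood in a set $\cQ$ of mechanisms is
\[
G_\cQ(\nu)=\inf_{q\in\cQ}\sum_x\nu(x)\log\frac1{q(x)} .
\]
The coefficients $\log(1/q(x))$ may be unbounded, which obstructs a Lipschitz estimate. But they are all \emph{nonnegative}. If each count changes by at most a fraction $\delta$ of itself, then so does each sum, and so does the infimum (Lemma~\ref{lem:ratio}).

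Now let $\Lambda=G_\cH-G_\cP$, where $\cP$ contains all possible outcome laws. At the observed counts, $\Lambda$ is the logarithm of the generalized likelihood ratio. At the expected counts, it is the information distance of the allocation used. At the counts predicted by the estimate, it is the objective that the tracking design maximizes. The same lemma therefore compares all three.

\subsection*{Counts: one error for evidence and design}
Let $u_s$ be the allocation used after $s$ trials. The Azuma--Hoeffding inequality controls the relative error $\delta_t$ of the counts at time $t$, and the lemma gives
\[
\log E_t\ \ge\ \sum_{s<t}D_{u_s}(p)-O\{t\delta_t+\log(t+1)\}.
\]
Under a fixed design each summand is $D_w$. Under tracking, $\delta_s$ also bounds the relative error of the estimate, so each summand is within $O(\delta_s)$ of $D^\ast$, apart from exploration. Markov's inequality then gives
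\[
\E\tau=\frac b{D_w}+O(b^{1/2})\quad\text{(fixed design)},\qquad
\E\tau=\frac b{D^\ast}+O(b^{3/4})\quad\text{(tracking)},
\]
where $\tau$ is the number of trials. The remainders in ref.~\citenum{he} are $o(b)$.

\section*{Discussion}
The theorem is due to He et al., and its methods have a long history. Chernoff\cite{chernoff} introduced the max--min rate and the rule of randomizing by the optimal allocation of the current estimate. Albert\cite{albert} and Kiefer and Sacks\cite{ks} treated infinitely many hypotheses. Garivier and Kaufmann\cite{gk} developed tracking for best-arm identification, and Degenne and Koolen\cite{dk} extended it to general alternatives through the maximum theorem.

The closest argument is that of Poiani, Bernasconi and Celli\cite{pbc}, which builds on Degenne, Koolen and M\'enard\cite{dkm}. They compare the \emph{values} of successive allocations and do not prove that the allocations converge (see also ref.~\citenum{xue}), and they too obtain an error with exponent $3/4$, up to logarithms. We use that idea. Their analysis confines all means to a compact subinterval of the parameter range, which bounds the slopes of the divergences. Here that assumption fails already for the claim that a success probability exceeds $1/2$. Their analysis also needs a bound for deterministic tracking and good events over windows of time.

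Comparison by ratios is itself old. Increasing homogeneous maps are nonexpansive in Thompson's metric\cite{thompson}, and ratios have been used to prove continuity of relative entropies\cite{gt}. Continuity bounds are also known for the divergence from certain non-convex sets\cite{lami}. Our contribution is to apply the comparison to the vector of counts. Fluctuations of actions, fluctuations of outcomes and estimation error then become a single error, and nothing is required of $\cH$. Supplementary Note~\ref{sec:credit} lists the source of each step.

The proof needs finite outcome sets, as does the original; for general outcomes the price need not be governed by an infimum of divergences\cite{arr}. Our remainders describe the two stated designs. For finitely many hypotheses, Peng and Cheng\cite{pc} study the smallest remainder that any design can achieve. We do not revisit the results of ref.~\citenum{he} on integrated information or on circuits.

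\section*{Methods}
Besides the inequalities of Jensen, Markov and Minkowski, the proof uses two textbook facts, once each. \emph{Ville's inequality}\cite{ville}: a nonnegative martingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. \emph{The Azuma--Hoeffding inequality}\cite{azuma}: a martingale $W$ started at $0$, with increments in $[-1,1]$, satisfies $\Pr(|W_t|\ge z\sqrt t)\le2e^{-z^2/2}$ for $z>0$ and $t\ge1$. Integrating this tail gives $\|W_t\|_8=O(\sqrt t)$, where $\|W\|_8=(\E|W|^8)^{1/8}$. Logarithms are natural, and $\kl(x,y)$ is the divergence between Bernoulli laws with means $x$ and $y$.

\begin{thebibliography}{99}\small
\bibitem{he} He, D., Wu, L., Wang, X., Kong, C. \& Peng, H. The price of knowing how a network computes. arXiv:2611.08469 (2026).
\bibitem{dk} Degenne, R. \& Koolen, W. M. Pure exploration with multiple correct answers. In \emph{Advances in Neural Information Processing Systems} (2019). arXiv:1902.03475.
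\bibitem{dkm} Degenne, R., Koolen, W. M. \& M\'enard, P. Non-asymptotic pure exploration by solving games. In \emph{Advances in Neural Information Processing Systems} (2019). arXiv:1906.10431.
\bibitem{pbc} Poiani, R., Bernasconi, M. \& Celli, A. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475 (2025).
\bibitem{chernoff} Chernoff, H. Sequential design of experiments. \emph{Ann. Math. Statist.} \textbf{30}, 755--770 (1959).
\bibitem{albert} Albert, A. E. The sequential design of experiments for infinitely many states of nature. \emph{Ann. Math. Statist.} \textbf{32}, 774--799 (1961).
\bibitem{ks} Kiefer, J. \& Sacks, J. Asymptotically optimum sequential inference and design. \emph{Ann. Math. Statist.} \textbf{34}, 705--750 (1963).
\bibitem{gk} Garivier, A. \& Kaufmann, E. Optimal best arm identification with fixed confidence. In \emph{Conference on Learning Theory} (2016).
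\bibitem{xue} Xue, B., Cheng, J., Wan, Y. \& Qiu, S. When more objectives make identification easier: the role of preferences and feedback. arXiv:2610.18577 (2026).
\bibitem{thompson} Thompson, A. C. On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.} \textbf{14}, 438--443 (1963).
\bibitem{gt} Gour, G. \& Tomamichel, M. Entropy and relative entropy from information-theoretic principles. arXiv:2006.11164 (2020).
\bibitem{lami} Lami, L. A doubly composite Chernoff--Stein lemma and its applications. arXiv:2510.06342, Lemma 8 (2025).
\bibitem{arr} Agrawal, S., Ram, A. \& Ramdas, A. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952 (version of December 2026).
\bibitem{pc} Peng, C. \& Cheng, J. Beyond KL divergence in sequential experiment design. arXiv:2612.34882 (2026).
\bibitem{ville} Ville, J. \emph{\'Etude critique de la notion de collectif} (Gauthier-Villars, 1939).
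\bibitem{azuma} Azuma, K. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} \textbf{19}, 357--367 (1967).
\bibitem{kcg} Kaufmann, E., Capp\'e, O. \& Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} \textbf{17}, 1--42 (2016).
\bibitem{wrb} Wasserman, L., Ramdas, A. \& Balakrishnan, S. Universal inference. \emph{Proc. Natl Acad. Sci. USA} \textbf{117}, 16880--16890 (2020).
\bibitem{bk} Blum, A. \& Kalai, A. Universal portfolios with and without transaction costs. \emph{Mach. Learn.} \textbf{35}, 193--205 (1999).
\end{thebibliography}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\sffamily\bfseries\Large Supplementary Information\par}
\end{center}

\section{Tables, distances, certificates and designs}\label{sec:setting}

\paragraph{Cells and tables.}
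There are $J$ \emph{cells}, each with finitely many outcomes. We write $x=(j,y)$ for outcome $y$ of cell $j$. A \emph{table} $r$ assigns to each cell $j$ a probability vector $r(j,\cdot)$ with positive entries. The tables form a bounded convex set $\cP$, whose dimension we call $d$.

Each of $A$ actions addresses a fixed set of cells, and $a\ni j$ means that action $a$ addresses cell $j$. Cells that no action addresses are discarded. Under table $r$, action $a$ returns a fresh independent draw from each of its cells; $P^a_r$ is the joint law of these draws. One cell per action gives the general experiment of ref.~\citenum{he}, with finite outcomes and full support. Binary cells, possibly shared between actions, give its product families.

\paragraph{Claims and distances.}
A mechanism affects the data only through its table. Let $\cH\subseteq\cP$ be the set of tables of the mechanisms that falsify the claim. We assume only that $\cH$ is nonempty, as otherwise there is nothing to test. For $r\in\cP$ and $w\in[0,\infty)^A$ let
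\begin{equation}\label{eq:D}
D_w(r)=\inf_{q\in\cH}\sum_aw_a\,\KL(P^a_r\|P^a_q).
\end{equation}
He et al.\ take this infimum over the closure of the falsifying set, with laws that depend continuously on the mechanism. The value is the same, since the sum is a continuous function of $q$ with values in $[0,\infty]$.

As an infimum of linear forms with nonnegative coefficients, $D_w(r)$ is nondecreasing, homogeneous, superadditive and upper semicontinuous in $w$. In particular it has a maximum $D^\ast(r)$ over \emph{allocations}, that is, over probability vectors $w$.

\paragraph{Certificates.}
A design specifies the conditional law $u_s$ of the action of trial $s+1$, given the record of the first $s$ trials. The record includes any independent randomization used so far. A \emph{certificate of level} $\alpha$ is a stopping time $\tau$, at which the claim is asserted, such that $\Pr_q(\tau<\infty)\le\alpha$ for all $q\in\cH$.

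Let $N_t(x)$ count the occurrences of $x$ in the first $t$ trials, so that the likelihood is $L_t(r)=\prod_xr(x)^{N_t(x)}$. For a fixed probability measure $\Pi$ on $\cP$, the \emph{direct certificate} stops at the first $t$ with
\begin{equation}\label{eq:E}
E_t=\frac{R_t}{\sup_{q\in\cH}L_t(q)}\ \ge\ \frac1\alpha,\qquad\text{where } R_t=\int L_t(r)\,\Pi(dr).
\end{equation}
The \emph{uniform mixture} takes for $\Pi$ the product over cells of the uniform laws on their simplices. This is normalized $d$-dimensional volume on $\cP$.

\paragraph{Two designs.}
The \emph{fixed design} $w$ has $u_s=w$ for all $s$. The \emph{tracking design} has
\[
u_s=(1-\epsilon_s)w^s+\epsilon_s\,\mathrm{unif},\qquad \epsilon_s=(s+1)^{-1/4},\qquad
\tilde p_s(j,y)=\frac{N_s(j,y)+1}{\sum_z\{N_s(j,z)+1\}},
\]
where $w^s$ is an allocation that maximizes $D_w(\tilde p_s)$. He et al.\ choose the maximizer of smallest norm; we allow any choice determined by the record. Neither design depends on $\alpha$, and for the analysis we let both run forever.

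\section{The theorem and its proof}\label{sec:proof}

\subsection{Statement}
Parts (i)--(iii) below contain Supplementary Theorem~1 of ref.~\citenum{he}, part (iv) contains its Supplementary Theorem~2, and part (v) is its proposition on budget and power.

\begin{theorem}[He et al., with remainder terms added]\label{thm:main}
Let $p\in\cP$ be the true table, let $\alpha\in(0,1)$ and let $b=\log(1/\alpha)$. In (i), (ii) and (v), $\tau$ is any certificate of level $\alpha$ under any design.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item \emph{Zero distance.} If $D^\ast(p)=0$, as happens whenever $p$ lies in the closure of $\cH$, then $\Pr_p(\tau<\infty)\le\alpha$.
\item \emph{Least cost.} If $D^\ast(p)>0$ and $\Pr_p(\tau<\infty)=1$, then $\E_p\tau\ge b/D^\ast(p)$.
\item \emph{Level and fixed designs.} The direct certificate has level $\alpha$ for every mixture and every design, also when the supremum in \eqref{eq:E} is replaced by an upper bound. With the uniform mixture and a fixed design $w$ such that $D_w(p)>0$, the rule \eqref{eq:E} stops almost surely and
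\[
0\ \le\ \E_p\tau-\frac b{D_w(p)}\ \le\ C(1+b)^{1/2}.
\]
\item \emph{Tracking.} With the uniform mixture and the tracking design, if $D^\ast(p)>0$, the rule \eqref{eq:E} stops almost surely and
\[
0\ \le\ \E_p\tau-\frac b{D^\ast(p)}\ \le\ C(1+b)^{3/4}.
\]
\item \emph{Budgets.} For an integer $B\ge0$ let $\pi_B=\Pr_p(\tau\le B)$. If $\pi_B\ge\alpha$, then $\kl(\pi_B,\alpha)\le BD^\ast(p)$. In all cases $\pi_B\le\{BD^\ast(p)+\log2\}/b$.
\end{enumerate}
The constants $C$ do not depend on $\alpha$. By (i) and (iii), the claim can be certified with probability one under $p$ if and only if $D^\ast(p)>0$.
\end{theorem}

\subsection{Lower bounds and level}\label{sec:lower}
The two arguments of this section are standard\cite{kcg,wrb} and are included for completeness.

\paragraph{Proof of (i), (ii) and (v).}
Let $\sigma=\min\{\tau,B\}$, and let $v=\E_p\sum_{s<\sigma}u_s$ be the vector of expected action counts. Its entries sum to $\E_p\sigma$. Fix $q\in\cH$ and put $S=\log\{L_\sigma(p)/L_\sigma(q)\}$. Conditioning each trial on the past gives $\E_pS=\sum_av_a\KL(P^a_p\|P^a_q)$.

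For an event $V$ determined by the record at time $\sigma$ we have $\Pr_q(V)=\E_p[e^{-S}\mathbf 1_V]$. By Jensen's inequality, $\E_p[S\mathbf 1_V]\ge\Pr_p(V)\log\{\Pr_p(V)/\Pr_q(V)\}$. Adding this for $V=\{\tau\le B\}$ and for its complement gives $\E_pS\ge\kl(\pi_B,\Pr_q(\tau\le B))$. When $\pi_B\ge\alpha$, this is at least $\kl(\pi_B,\alpha)$. Taking the infimum over $q$,
\begin{equation}\label{eq:lower}
\kl(\pi_B,\alpha)\ \le\ D_v(p)\ \le\ D^\ast(p)\,\E_p\sigma\qquad\text{whenever }\pi_B\ge\alpha .
\end{equation}
If $D^\ast(p)=0$, this forces $\pi_B\le\alpha$ for all $B$, which is (i). If $\pi_B\to1$ as $B\to\infty$, the left side tends to $b$, which gives (ii). Part (v) follows from $\sigma\le B$ and $\kl(\pi_B,\alpha)\ge\pi_Bb-\log2$; when $\pi_B<\alpha$, use $\alpha b<\log2$ instead. Under a fixed design $v=w\,\E_p\sigma$, so \eqref{eq:lower} and (ii) hold there with $D_w$ in place of $D^\ast$.

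\paragraph{Proof of the level in (iii).}
Under $q\in\cH$, the ratio $R_t/L_t(q)$ is a mixture of likelihood ratios, hence a nonnegative martingale started at $1$. It is at least $E_t$, and enlarging the denominator of $E_t$ preserves this. Apply Ville's inequality.\qed

\subsection{Relative errors}
For a vector $\nu\ge0$ indexed by the pairs $x$, put
\[
G_\cQ(\nu)=\inf_{q\in\cQ}\sum_x\nu(x)\log\frac1{q(x)},\qquad \Lambda=G_\cH-G_\cP .
\]
Fix one table $q^0\in\cH$ and let $M=\max_x\log(1/q^0(x))$. Inequalities between vectors are meant entry by entry.

\begin{lemma}[Comparison by ratios]\label{lem:ratio}
If $\nu,\nu'\ge0$ and $|\nu'-\nu|\le\delta\nu$ for some $\delta\ge0$, then
\[
|\Lambda(\nu')-\Lambda(\nu)|\le2M\delta\sum_x\nu(x).
\]
\end{lemma}
\begin{proof}
Let $G$ be $G_\cH$ or $G_\cP$. It is homogeneous, and it is nondecreasing because $\log(1/q(x))\ge0$. Hence $(1-\delta)_+G(\nu)\le G(\nu')\le(1+\delta)G(\nu)$, so $|G(\nu')-G(\nu)|\le\delta G(\nu)$. Taking $q=q^0$ gives $G(\nu)\le M\sum_x\nu(x)$.
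\end{proof}

Write $(w\otimes r)(j,y)=r(j,y)\sum_{a\ni j}w_a$. For an allocation $w$ these are the expected counts of one trial under $r$, and they sum to at most $J$. The lemma is applied through two identities:
\begin{equation}\label{eq:ident}
\Lambda(N_t)=\log\frac{\sup_{r\in\cP}L_t(r)}{\sup_{q\in\cH}L_t(q)},\qquad\qquad \Lambda(w\otimes r)=D_w(r).
\end{equation}
The first is the definition of $\Lambda$. For the second, $\sum_x(w\otimes r)(x)\log\{r(x)/q(x)\}$ equals the sum in \eqref{eq:D}, because divergences add over independent cells. Its infimum over $q\in\cH$ is $D_w(r)$, and its infimum over $q\in\cP$ is $0$. Subtract the two.

\subsection{Both designs attain their price}\label{sec:upper}
We prove the cost bounds in (iii) and (iv) together. Put $(D,\gamma)=(D_w(p),\frac12)$ for the fixed design and $(D,\gamma)=(D^\ast(p),\frac34)$ for tracking. Probabilities are under $p$. Implied constants are deterministic and depend on neither time nor $\alpha$.

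\paragraph{Counts.}
Let $\bar N_t=(\sum_{s<t}u_s)\otimes p$. For $t\ge1$ define
\[
X_t=\sum_x\bigl\{|N_t(x)-\bar N_t(x)|+1\bigr\},\qquad
\delta_t=\frac{X_t}{\min\{\bar N_t(x):\bar N_t(x)>0\}} .
\]
Each entry of $N_t-\bar N_t$ is a martingale with increments in $[-1,1]$, so $\|X_t\|_8=O(\sqrt t)$ by the Azuma--Hoeffding inequality. Under the fixed design the denominator is a constant times $t$, and entries with $\bar N_t(x)=0$ are never observed. Under tracking, $\bar N_t(x)\ge p(x)\sum_{s<t}\epsilon_s/A\ge p(x)t^{3/4}/A$ for every $x$. In both cases
\begin{equation}\label{eq:delta}
|N_t-\bar N_t|\le\delta_t\bar N_t,\qquad \|\delta_t\|_8=O(t^{\gamma-1}).
\end{equation}

\paragraph{Evidence.}
We bound the mixture as Blum and Kalai do\cite{bk}. For $r\in\cP$ and $\eta=1/(t+1)$, the set $(1-\eta)r+\eta\cP\subseteq\cP$ has $\Pi$-measure $\eta^d$. Its members are at least $(1-\eta)r$, so their likelihood is at least $(1-\eta)^{Jt}L_t(r)\ge e^{-J}L_t(r)$. Thus $R_t\ge e^{-J}(t+1)^{-d}\sup_{r\in\cP}L_t(r)$, and by \eqref{eq:ident}, $\log E_t\ge\Lambda(N_t)-J-d\log(t+1)$.

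By Lemma~\ref{lem:ratio} and \eqref{eq:delta}, $\Lambda(N_t)\ge\Lambda(\bar N_t)-2MJt\delta_t$. By \eqref{eq:ident} and superadditivity, $\Lambda(\bar N_t)\ge\sum_{s<t}D_{u_s}(p)$. Hence, for every $t\ge1$,
\begin{equation}\label{eq:key}
\log E_t\ \ge\ \sum_{s<t}D_{u_s}(p)-2MJt\delta_t-J-d\log(t+1).
\end{equation}

\paragraph{Design.}
Under the fixed design every summand equals $D$. Under tracking, fix $s\ge1$ and a cell $j$. Write $\bar N_s(j,y)=m\,p(j,y)$ with $m>0$, and $N_s(j,y)+1=m\,p(j,y)+\xi_y$. The definition of $\tilde p_s$ rearranges to
\[
m\{\tilde p_s(j,y)-p(j,y)\}=\xi_y-\tilde p_s(j,y)\sum_z\xi_z .
\]
Each $\xi_z$ enters the right side with a coefficient in $[-1,1]$, so that side has absolute value at most $\sum_z|\xi_z|\le X_s\le\delta_s\,m\,p(j,y)$. Therefore $|\tilde p_s-p|\le\delta_sp$.

Lemma~\ref{lem:ratio}, applied to $w\otimes p$ and $w\otimes\tilde p_s$, now gives $|D_w(\tilde p_s)-D_w(p)|\le2MJ\delta_s$ for all allocations $w$. The maximizer for $\tilde p_s$ thus satisfies $D_{w^s}(p)\ge D-4MJ\delta_s$. Since $u_s\ge(1-\epsilon_s)w^s$,
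\begin{equation}\label{eq:design}
D_{u_s}(p)\ \ge\ D-\epsilon_sD-4MJ\delta_s .
\end{equation}
With $\delta_0=0$ this also holds for $s=0$, because $\epsilon_0=1$.

\paragraph{Stopping.}
Let $Z_t=(tD-\log E_t)_+$ be the shortfall of evidence. By \eqref{eq:delta}--\eqref{eq:design} and Minkowski's inequality, $\|Z_t\|_8=O(t^\gamma)$ under both designs. Put $n=\lceil b/D\rceil$ and let $k\ge1$ be an integer. If $\tau>n+k$, then $\log E_{n+k}<b\le nD$, so $Z_{n+k}>kD$. Markov's inequality and $8\gamma\le6$ give
\[
\Pr(\tau>n+k)=O\bigl\{(n+k)^{8\gamma}k^{-8}\bigr\}=O\bigl(n^{8\gamma}k^{-8}+k^{-2}\bigr).
\]
The sum of these bounds over $k\ge n^\gamma$ is $O(n^\gamma)$. Bounding the earlier terms of $\E\tau=\sum_{t\ge0}\Pr(\tau>t)$ by one, we obtain $\E\tau\le n+O(n^\gamma)$. This is the upper bound in (iii) and (iv). It shows that $\tau<\infty$ almost surely, so Supplementary Note~\ref{sec:lower} gives $\E\tau\ge b/D$. The proof of Theorem~\ref{thm:main} is complete.\qed

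\subsection{The exponent for tracking is sharp}
Take two actions, each with its own cell, and $\cH=\{q\}$, where $q$ differs from $p$ only in the first cell. Then $D_v(p)=v_1D^\ast(p)$. Letting $B\to\infty$ in the first inequality of \eqref{eq:lower} shows that the first action is used at least $b/D^\ast(p)$ times in expectation. Also $E_t\le1/L_t(q)\le e^{Mt}$, so $\tau\ge b/M$. Exploration therefore uses the second action at least $\sum_{s<b/M}\epsilon_s/2$ times in expectation, and
\[
\E_p\tau\ \ge\ \frac b{D^\ast(p)}+\frac12\Bigl(\frac bM\Bigr)^{3/4}.
\]

\subsection{What is borrowed and what is replaced}\label{sec:credit}
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.3\linewidth}>{\raggedright\arraybackslash}X@{}}
\toprule
Step & Earlier source of the idea & What it replaces in ref.~\citenum{he}\\
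\midrule
Inequality \eqref{eq:lower} & change of measure\cite{chernoff,kcg}; used for budgets in ref.~\citenum{he} & three separate proofs of (i), (ii) and (v)\\
Level & universal inference\cite{wrb} & nothing; the argument is the same\\
Mixture bound & a shrunken copy of the simplex\cite{bk} & evaluation of Dirichlet integrals\\
Lemma~\ref{lem:ratio} & comparison by ratios\cite{thompson,gt}, applied here to counts & joint continuity of the information distance, proved by extracting subsequences\\
Bound \eqref{eq:delta} & Azuma--Hoeffding\cite{azuma} & one concentration argument for fixed designs and three more for tracking\\
Inequalities \eqref{eq:key} and \eqref{eq:design} & comparing values of allocations\cite{chernoff,dkm,pbc} & the maximum theorem, convexity of the optimal set and convergence of the allocation to it\\
Stopping & Markov's inequality & good events and their last failure time\\
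\bottomrule
\end{tabularx}
\end{center}

\end{document}
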